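\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\up}{{\uparrow}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\Pass}{\mathit{Pass}}
\newcommand{\Perfect}{\mathit{Perfect}}
\newcommand{\two}{\mathbf{2}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}

\title{Partially Ordered Preferences, Nash Equilibria, and Subgame Perfect Equilibria: a Quantitative Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In 2007, Le Roux proved that preferences are acyclic iff every finite sequential game has a Nash equilibrium, iff every such game has a subgame perfect equilibrium. Backward induction is unsound for partial orders, so his proof first sorts the preferences topologically. This paper asks what this detour costs and what it loses. Both answers separate the two notions of equilibrium. Consider a game with $n$ leaves, any number of agents, and strict partial orders accessed through pairwise comparisons. Sorting may need $n(n-1)/2$ comparisons, but a single pass with fewer than $2n$ comparisons yields a Nash equilibrium. For subgame perfect equilibria, the optimal deterministic cost, in the worst case over owners and preferences, is found exactly for every tree: it is the sum, over the internal nodes, of the number of leaves below the node and outside a largest child. This reaches $\frac12 n\log_2 n$, and randomisation saves at most a constant factor. For preferences that are merely acyclic, both tasks cost $\Theta(n^2)$. Next, consider a class of partial orders closed under deleting and duplicating outcomes. Sorting followed by backward induction reaches all subgame perfect equilibria iff the class consists of interval orders. Whether a given leaf is induced by a subgame perfect equilibrium is decidable in polynomial time if the class bounds the number of mutually unrelated two-element chains. Otherwise it is NP-complete, already for two agents. The same problem for Nash equilibria is always polynomial.
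\end{abstract}

\emph{Abstract sequential game, Nash equilibrium, subgame perfect equilibrium, partial order, topological sorting, comparison complexity}

\section{Introduction}

\subsection{Sequential Games with Abstract Preferences}

In 1953, Kuhn~\cite{Kuhn53} used backward induction to solve finite sequential games with real payoffs. For these games the method is cheap, since it makes $n-1$ comparisons on a tree with $n$ leaves. It is also complete, since its possible runs yield exactly the subgame perfect equilibria, see~\cite{AS22}. In 2003, Krieger~\cite{Krieger03} observed that with vector payoffs it need not even yield a Nash equilibrium. In 2007, Le Roux~\cite{LR07} allowed arbitrary binary relations over abstract outcomes. He proved that acyclicity is necessary and sufficient for all games to have a Nash equilibrium, and also for all games to have a subgame perfect equilibrium. His construction receives the preferences as decision procedures, extends them to total orders by topological sorting, and then runs backward induction. The same construction serves both notions of equilibrium.

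Later work reaches equilibria by improvement dynamics. Lazy improvement finds a Nash equilibrium for acyclic preferences within quadratically many steps~\cite{LRP13}, and further dynamics are studied in~\cite{BGHL17}. General preferences have also been considered on infinite trees~\cite{LR13} and on graphs~\cite{BGMR26}. Bade~\cite{Bade05} described Nash equilibria under incomplete preferences through completions of these preferences. Bolt, Hedges, and Zahn~\cite{BHZ18} found an obstacle to computing all subgame perfect plays by products of selection functions.

\subsection{Sorting and Searching}

Faigle and Tur\'an~\cite{FT88} studied how many comparisons are needed to learn a partial order. Daskalakis \emph{et al.}~\cite{DKMRV11} compute a linear extension of an order of size $n$ and width $w$ with $O(n\log n+nw)$ expected comparisons. Together with~\cite{LR07}, this yields equilibria at that cost per agent, which is quadratic in the worst case.

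Game trees with two opposed agents are usually searched by alpha-beta pruning~\cite{KM75}, which has been adapted to partially ordered values~\cite{GJ02}. Korf~\cite{Korf91} showed that its deep cut-offs do not preserve the result of backward induction when there are more agents.

\subsection{Contribution}

This paper asks two questions about the construction of~\cite{LR07}. How many of the comparisons spent on sorting does an equilibrium need? And which equilibria does the construction miss, whatever linear extensions it uses? Neither question seems to have been studied for subgame perfect equilibria.

Let $T$ be a tree with $n$ leaves, let $n(v)$ be the number of leaves below the node $v$, and let
\[
\lambda(T)=\sum_{v\ \mathrm{internal}}\Bigl(n(v)-\max_{u\ \mathrm{child\ of}\ v}n(u)\Bigr).
\]
This number is at most $\frac12 n\log_2 n$, with equality for complete binary trees. The table below gives the optimal number of comparisons for a deterministic procedure on $T$, in the worst case over the owners of the nodes and their preferences. It holds for every $T$. Up to constant factors, it also holds for randomised procedures with bounded error.

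\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
Preferences & Nash & Subgame perfect\\
\hline
weak orders & $n-1$ & $n-1$\\
partial orders & between $n-1$ and $2n$ & exactly $\lambda(T)$\\
acyclic relations & $\Theta(n^2)$ & $\Theta(n^2)$\\
\hline
\end{tabular}
\end{center}

The first row is classical. There are four main contributions. First, a one-pass procedure computes a Nash equilibrium for partial orders. It borrows the thresholds and cut-offs of alpha-beta pruning, and the use of threats found, for instance, in~\cite{LR13}. Second, another procedure computes a subgame perfect equilibrium with exactly $\lambda(T)$ comparisons, and this is optimal. It borrows the use of pivots from sorting, as in~\cite{DKMRV11}, and the priority given to largest children from~\cite{ST83}. Third, both savings require transitivity: acyclicity alone allows nothing subquadratic. Fourth, for classes of partial orders closed under deleting and duplicating outcomes, two dichotomies tell when sorting reaches all subgame perfect equilibria, and when the leaves that these equilibria induce are easy to recognise.

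Unlike those of~\cite{LR07}, the proofs below have not been checked by a proof assistant.

\subsection{Contents}

Section~\ref{sect:why} explains the difficulty on an example, and section~\ref{sect:pre} gives the definitions. Section~\ref{sect:ne} computes Nash equilibria, and section~\ref{sect:spe} computes subgame perfect equilibria. Section~\ref{sect:acyclic} deals with acyclic preferences. Section~\ref{sect:miss} studies the equilibria that sorting misses.

\section{Why Not Sort?\label{sect:why}}

Write $a(g_1,\dots,g_m)$ for the game where agent $a$ chooses among the games $g_1,\dots,g_m$. Write $x\prec_a y$ when $a$ prefers $y$ to $x$. Consider the \emph{crossing game}
\[
a\bigl(a(x,y'),\,a(x',y)\bigr),\qquad\text{where only } x\prec_a y \text{ and } x'\prec_a y'.
\]
In each of the two subgames, the agent faces two unrelated outcomes, so he may choose $x$ in the first and $x'$ in the second. Then no choice at the root gives a Nash equilibrium. So a better rule at the root cannot repair backward induction. The subgames have to be solved in a coordinated way.

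A linear extension coordinates all subgames at once, but it is expensive. Suppose that every comparison answers ``unrelated''. A deterministic sorting procedure must then compare all $n(n-1)/2$ pairs, since any omitted pair might be the only related one, in the direction opposite to the output.

The procedures below use less coordination. If $x$ has been chosen in the first subgame above, the second one is told to favour the outcomes that are preferred to $x$. It selects $y$, and the conflict disappears.

These costs concern preferences that are given as decision procedures, as in~\cite{LR07}. When a linear extension is known in advance, backward induction can use it directly. Section~\ref{sect:miss} remains relevant in that case.

\section{Preliminaries\label{sect:pre}}

\subsection{Games and Menus}

A \emph{game} is a finite rooted tree whose internal nodes are owned by agents. Nodes with a single child can be contracted, so every internal node is assumed to have at least two children. A preference over outcomes induces a relation over the leaves, and equilibria depend only on the latter. So each agent $a$ is directly given an acyclic relation $\prec_a$ over the leaves, and linear extensions are taken over the leaves too. Let $\up_a x=\{y\mid x\prec_a y\}$. A leaf $x$ is \emph{$a$-maximal} in a set that contains it if this set avoids $\up_a x$. The number of agents is not bounded, but the negative results use at most two.

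A \emph{strategy profile} $s$ chooses a child at every internal node. Following the choices from a node $v$ leads to the \emph{induced leaf} $s(v)$. The \emph{menu} $M_a(v)$ is the set of the leaves that $a$ can induce from $v$ by changing only his own choices. It depends on $s$, which is left implicit. At a leaf $x$ it is $\{x\}$. At a node owned by $a$, it is the union of the menus of $a$ at the children. At any other node, it is the menu of $a$ at the chosen child.

The profile is a \emph{Nash equilibrium at $v$} if $s(v)$ is $a$-maximal in $M_a(v)$ for every $a$. It is \emph{subgame perfect at $v$} if it is a Nash equilibrium at $v$ and at every node below $v$. When $v$ is omitted, the root is meant. These are the notions of~\cite{LR07}.

For a node $u$ other than the root, let $c(u)$ be the owner of the parent of $u$. An \emph{exit} of a downward path is a node off the path whose parent is on it. The next lemma collects three ways to recognise equilibria. Its first item is lemma \textit{Eq\_subEq\_choice} of~\cite{LR07}.

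\begin{lemma}\label{lem:basic}
Let $s$ be a profile and $v$ a node.
\begin{enumerate}
\item Let $a$ own $v$. If $s$ is a Nash equilibrium at the child chosen at $v$, and $s(v)$ is $a$-maximal in $M_a(v)$, then $s$ is a Nash equilibrium at $v$.
\item Let $z=s(v)$. Then $s$ is a Nash equilibrium at $v$ iff $M_{c(u)}(u)$ avoids $\up_{c(u)}z$ for every exit $u$ of the path from $v$ to $z$. It is subgame perfect at $v$ iff, in addition, it is subgame perfect at all these exits.
\item The profile $s$ is subgame perfect iff, at every internal node, the induced leaf is maximal for the owner in his menu.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, the agents other than $a$ have the same menus at $v$ as at the chosen child. For item 2, unfolding the definition along the path shows that $M_a(v)$ consists of $z$ and of the menus $M_a(u)$ at the exits with $c(u)=a$. This gives the first claim. The second one follows, since the exits of a final segment of the path are exits of the whole path. In item 3 the condition is clearly necessary. Applied at the parent of each exit, it gives the criterion of item 2 at every node. \qed
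\end{proof}

\subsection{Patterns in Partial Orders}

A \emph{partial order} is an irreflexive and transitive relation. The order $\two+\one$ consists of a two-element chain and one unrelated element. The order $k\cdot\two$ consists of $k$ mutually unrelated two-element chains. Let $\kappa(\prec)$ be the largest $k$ such that $k\cdot\two$ is an induced suborder of $\prec$.

A \emph{weak order} is a partial order with no induced $\two+\one$. The finite weak orders are the preferences that come from real payoffs. An \emph{interval order} is a partial order with $\kappa\leq 1$, see~\cite{Fishburn70}.

Putting outcomes on leaves may omit some of them and repeat others. Accordingly, given an order $\prec$ and a map $f$ from a finite set to its domain, call the relation $f(x)\prec f(y)$ a \emph{copy} of $\prec$. A class $\C$ of finite partial orders is \emph{closed} if it contains all copies of its members. A game is \emph{over $\C$} if all its preferences belong to $\C$.

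The next lemma is a familiar argument about induced matchings, see \emph{e.g.}~\cite{BV13}.

\begin{lemma}\label{lem:union}
In a finite partial order, every union of sets of the form $\up x$ is the union of at most $\kappa(\prec)$ of them. In particular, in an interval order these sets are totally ordered by inclusion.
\end{lemma}

\begin{proof}
Discard redundant sets until $\up x_1,\dots,\up x_k$ remain, each with an element $y_i$ that lies in none of the others. Then $x_i\prec y_j$ iff $i=j$. For $i\neq j$, each of $x_i\preceq x_j$, $y_i\preceq y_j$, and $y_i\preceq x_j$ would imply $x_i\prec y_j$. So these elements induce $k\cdot\two$. \qed
\end{proof}

\subsection{Comparisons}

A procedure knows the tree and the owners, and learns the preferences by comparisons. A \emph{comparison} names an agent and two leaves, and tells whether he prefers one of them, and which. A \emph{randomised} procedure must be correct with probability at least $2/3$ on every admissible input. Its cost is its largest possible number of comparisons.

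The following classical facts give the first row of the table. They also give the lower bound for Nash equilibria in the second row.

\begin{lemma}\label{lem:weak}
For weak orders, $n-1$ comparisons suffice to find a subgame perfect equilibrium. On every tree, finding a Nash equilibrium for one agent with a weak order needs $n-1$ comparisons deterministically, and $\Omega(n)$ with randomisation.
\end{lemma}

\begin{proof}
Backward induction gives the upper bound. With one agent, a Nash equilibrium induces a maximal leaf. For a total order, every other leaf must have lost a comparison before the maximum is known. For the randomised bound, put a uniformly random leaf above all the others, and leave these unrelated. A run with $q$ comparisons on the empty order touches at most $2q$ leaves. So a procedure of cost $q$ succeeds with probability at most $(2q+1)/n$. \qed
\end{proof}

\section{Nash Equilibria in One Pass\label{sect:ne}}

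In this section and the next one, all preferences are partial orders.

\subsubsection{The Informal Way:}

The tree is visited from left to right. Each agent carries one leaf, his threshold, which he has been offered earlier and wants to improve upon. Sometimes the other agents can prevent him from doing so in the current subgame. That subgame then serves only as a threat against him, so it does not have to be solved.

\subsubsection{The Formal Way:}

Add an element $\bot$ below all the leaves in every preference. Comparing with $\bot$ is free. A \emph{threshold vector} $\theta$ gives each agent $c$ an element $\theta_c$ that is a leaf or $\bot$. Agent $c$ is \emph{held at $v$ by $\theta$} if $M_c(v)$ avoids $\up_c\theta_c$.

The procedure $\Pass(v,\theta)$ updates a profile $s$, which is initially arbitrary, within the subtree of $v$. It returns either $\ok$ or an agent. If $v$ is a leaf, it returns $\ok$. Otherwise let $a$ own $v$, and set $t:=\theta_a$. For each child $u$ in turn, call $\Pass(u,\theta[a:=t])$ and proceed as follows.
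\begin{enumerate}
\item If the call returns an agent $c\neq a$, choose $u$ at $v$ and return $c$ at once.
\item If the call returns $\ok$ and $t\prec_a s(u)$, choose $u$ at $v$ and set $t:=s(u)$.
\item Otherwise do nothing.
\end{enumerate}
After the last child, return $\ok$ if case 2 has occurred, and return $a$ if it has not.

The next lemma says what the returned value means.

\begin{lemma}\label{lem:pass}
If $\Pass(v,\theta)$ returns an agent, he is held at $v$ by $\theta$. If it returns $\ok$, then $s$ is a Nash equilibrium at $v$, and every agent $c$ either satisfies $\theta_c\prec_c s(v)$ or is held at $v$ by $\theta$.
\end{lemma}

\begin{proof}
By induction on the tree. At a leaf, all menus are singletons and the claim is immediate. Let $a$ own $v$. If case 1 occurs at a child $u$, then $c$ has the same threshold and the same menu at $v$ as at $u$, so he is held at $v$.

Assume that case 1 never occurs. Consider a child $u$, and let $t_u$ be the value of $t$ just after $u$ has been treated. Then $M_a(u)$ avoids $\up_a t_u$. Indeed, in case 2 the profile is a Nash equilibrium at $u$ and $t_u=s(u)$. In case 3 the call has returned $a$, or it has returned $\ok$ with $t_u\not\prec_a s(u)$. Either way the induction hypothesis says that $a$ is held at $u$ with threshold $t_u$.

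The value of $t$ only increases. By transitivity, its final value $t^*$ satisfies $\up_a t^*\subseteq\up_a t_u$ for all $u$. So $M_a(v)$ avoids $\up_a t^*$.

If case 2 has not occurred, then $t^*=\theta_a$ and $a$ is held at $v$. Otherwise let $u$ be the last child at which it has occurred. Then $s(v)=s(u)=t^*$, and $s$ is a Nash equilibrium at $v$ by lemma~\ref{lem:basic}.1. Moreover $\theta_a\prec_a t^*$. Every other agent has the same threshold and the same menu at $v$ as at $u$, so the last claim is inherited from $u$. \qed
\end{proof}

\begin{theorem}\label{thm:ne}
For partially ordered preferences and any number of agents, a Nash equilibrium of a game with $n$ leaves can be found with fewer than $2n$ comparisons and $O(n)$ further operations.
\end{theorem}

\begin{proof}
Call $\Pass$ at the root with all thresholds equal to $\bot$. Menus are non-empty, so nobody is held there. By lemma~\ref{lem:pass} the call returns $\ok$ and yields a Nash equilibrium. It makes at most one comparison per edge, and there are at most $2n-2$ edges. The thresholds can be kept in one array, of which each call modifies and finally restores a single entry. \qed
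\end{proof}

The result need not be subgame perfect. In the game $a(z,a(x,y))$ where only $x\prec_a y$, the agent is held by $z$ at the inner node. So an initial choice of $x$ there is never corrected.

\section{Subgame Perfect Equilibria\label{sect:spe}}

This section gives a procedure for subgame perfect equilibria and proves that it is optimal. It then refines the procedure for orders of small width.

\subsection{The Procedure}

\subsubsection{The Informal Way:}

Threats must now be equilibria too, so one threshold per agent is no longer enough. Instead, each leaf receives a rank, which records the earlier offers that it improves upon. A subgame must return a leaf of highest rank in each menu. The first child of a node needs no new information, so a largest child is treated first.

\subsubsection{The Formal Way:}

A \emph{ranking at $v$} gives each agent $c$ a map $r_c$ from the leaves below $v$ to the natural numbers, such that $x\prec_c y$ implies $r_c(x)\leq r_c(y)$. Write $[P]$ for $1$ if $P$ holds, and for $0$ otherwise.

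The procedure $\Perfect(v,r)$ does nothing at a leaf. Otherwise let $a$ own $v$, and let $u_1,\dots,u_m$ be the children, where $n(u_1)$ is largest. Call $\Perfect(u_1,r)$, choose $u_1$ at $v$, and set $z:=s(u_1)$. Then do the following for $i=2,\dots,m$.
\begin{enumerate}
\item Compare $z$ with every leaf $y$ below $u_i$, and let $r'_a(y)=2r_a(y)+[z\prec_a y]$. Let $r'_c=r_c$ for $c\neq a$.
\item Call $\Perfect(u_i,r')$.
\item If $r'_a(s(u_i))>2r_a(z)$, choose $u_i$ at $v$ and set $z:=s(u_i)$.
\end{enumerate}
By transitivity, $x\prec_a y$ implies $[z\prec_a x]\leq[z\prec_a y]$. So $r'$ is a ranking at $u_i$.

\begin{lemma}\label{lem:perfect}
After $\Perfect(v,r)$, the profile is subgame perfect at $v$, and for every agent $c$ the leaf $s(v)$ maximises $r_c$ over $M_c(v)$.
\end{lemma}

\begin{proof}
By induction on the tree, the case of a leaf being clear. Let $W$ be the union of the menus of $a$ at the children treated so far. The invariant is that $z$ is $a$-maximal in $W$ and maximises $r_a$ over $W$. It holds after $u_1$ by the induction hypothesis.

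Consider a further child $u_i$, and let $y=s(u_i)$ and $N=M_a(u_i)$. By the induction hypothesis, $y$ is $a$-maximal in $N$ and maximises $r'_a$ over $N$. So it also maximises $r_a=\lfloor r'_a/2\rfloor$ over $N$. Case split on the test of step 3.

If $r'_a(y)\leq 2r_a(z)$, then every $x$ in $N$ satisfies $r'_a(x)\leq 2r_a(z)$, and so $r_a(x)\leq r_a(z)$. Moreover $z\prec_a x$ is impossible, since it would give $r'_a(x)\geq 2r_a(z)+1$. So $z$ satisfies the invariant for $W\cup N$.

If $r'_a(y)>2r_a(z)$, then $r_a(y)\geq r_a(z)$, so $y$ maximises $r_a$ over $W\cup N$. Assume that $y\prec_a x$ for some $x$ in $W$. Then $r_a(y)\leq r_a(x)\leq r_a(z)$, so $r_a(y)=r_a(z)$. The test then says that $z\prec_a y$. Hence $z\prec_a x$, which contradicts the invariant. So $y$ satisfies the invariant for $W\cup N$.

In the end $W=M_a(v)$ and $z=s(v)$. The profile is subgame perfect at every child, and hence at $v$ by lemma~\ref{lem:basic}.1. For $c\neq a$, the claim about $r_c$ is inherited from the chosen child. \qed
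\end{proof}

\begin{theorem}\label{thm:spe}
For partially ordered preferences and any number of agents, a subgame perfect equilibrium of a game on the tree $T$ can be found with $\lambda(T)$ comparisons. Moreover $\lambda(T)\leq\frac12 n\log_2 n$, with equality if $T$ is a complete binary tree.
\end{theorem}

\begin{proof}
Call $\Perfect$ at the root with all ranks equal to $0$, and invoke lemma~\ref{lem:perfect}. The node $v$ makes $n(v)-n(u_1)$ comparisons, which add up to $\lambda(T)$.

A node can be replaced by binary nodes that attach $u_2,\dots,u_m$ to $u_1$ one after the other. This preserves $\lambda$, so assume that $T$ is binary. Let its two subtrees have $pn$ and $(1-p)n$ leaves, where $p\leq\frac12$. By induction,
\[
\lambda(T)\leq\tfrac12 n\log_2 n-\tfrac12 nH(p)+pn,
\]
where $H$ is the binary entropy. By concavity $H(p)\geq 2p$, with equality at $p=\frac12$. \qed
\end{proof}

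\subsection{Optimality}

No deterministic procedure saves even one comparison, on any tree. One agent and the pattern $\two+\one$ suffice to show this.

\begin{theorem}\label{thm:lower}
Let one agent own all the nodes of $T$. Consider a procedure that finds a subgame perfect equilibrium whenever his preference is a copy of $\two+\one$. If it is deterministic, its cost is at least $\lambda(T)$. If it is randomised, its cost is at least $\lambda(T)/12$.
\end{theorem}

\begin{proof}
All the orders used below are copies of $\two+\one$. The menu at a node consists of all the leaves below it.

Run a deterministic procedure on the empty order, and let $s$ be its output. Let $v$ be an internal node, and let $y$ be a leaf below $v$ but not below the chosen child. The leaves $s(v)$ and $y$ must have been compared. Otherwise the run would be the same for the order whose only arc is $s(v)\prec y$, and $s$ is not subgame perfect for that order. The pair $\{s(v),y\}$ determines $v$ as its last common ancestor, so all these pairs are distinct. There are at least $\lambda(T)$ of them.

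Now run a randomised procedure on the empty order. At each internal node $v$, mark a child that is most likely to be chosen. Let $y$ be a leaf below an unmarked child $u$ of $v$. There are at least $\lambda(T)$ such pairs $(v,y)$, and $u$ is chosen with probability at most $1/2$.

Consider the order where $x\prec y$ for the leaves $x$ below the other children of $v$, with no further arcs. For that order, every subgame perfect equilibrium chooses $u$ at $v$, so the procedure does so with probability at least $2/3$. With the same random bits, the two runs agree until $y$ is compared with such an $x$. So this happens with probability at least $1/6$ on the empty order. One comparison serves at most two pairs $(v,y)$. Hence the expected number of comparisons is at least $\lambda(T)/12$. \qed
\end{proof}

So the logarithmic gap between the two notions of equilibrium appears as soon as a closed class goes beyond real payoffs.

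\begin{corollary}
For a closed class $\C$ of partial orders, the following are equivalent.
\begin{enumerate}
\item Every member of $\C$ is a weak order.
\item Subgame perfect equilibria of games over $\C$ can be found with $n-1$ comparisons.
\item They can be found by a randomised procedure with $o(n\log n)$ comparisons.
\end{enumerate}
\end{corollary}

\begin{proof}
Item 1 implies item 2 by lemma~\ref{lem:weak}, and item 2 implies item 3. If item 1 fails, then $\C$ contains all copies of $\two+\one$. Apply theorem~\ref{thm:lower} to complete binary trees. \qed
\end{proof}

\subsection{Orders of Small Width}

The \emph{width} of an order is the largest number of pairwise unrelated elements. The lower bound above uses orders of large width. For bounded width, sorting still needs $\Omega(n\log n)$ comparisons, as total orders show. A lazy version of $\Perfect$ then needs only $O(n\log\log n)$.

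\begin{proposition}
If all preferences are partial orders of width at most $w$ over the leaves, a subgame perfect equilibrium can be found with $O\bigl(nw\log(2+\frac{\log n}{w})\bigr)$ comparisons.
\end{proposition}

\begin{proof}
Call the leaf $z$ an \emph{active pivot} of $a$ during the recursive call of step 2. Such a call at least halves the number of leaves, so at most $\log_2 n$ pivots are active at a time. The binary digits of $r_a(y)$ are the values $[p\prec_a y]$ for the active pivots $p$ of $a$.

At a node $v$ owned by $a$, step 3 reads only the ranks of leaves induced at the children of $v$. So omit the comparisons of step 1. Instead, when such a leaf $y$ is returned, compare it with the current $z$, if there is one. Also determine its relation to each pivot of $a$ that was active when $v$ was entered.

Every pivot has itself been treated in this way, so the order among the active pivots of $a$ is known. By Dilworth's theorem~\cite{Dilworth50}, they can be partitioned into at most $w$ chains. In each chain, the pivots below $y$ form an initial segment and those above $y$ form a final segment. Two binary searches find these segments. By concavity of the logarithm, this costs $O\bigl(w\log(2+\frac{\log n}{w})\bigr)$ comparisons per edge of the tree. \qed
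\end{proof}

\section{Limitation\label{sect:acyclic}}

Both procedures rely on transitivity. This section shows that in the full generality of~\cite{LR07}, a quadratic number of comparisons cannot be avoided, even for Nash equilibria.

\begin{theorem}
For acyclic preferences and any number of agents, $n(n-1)/2$ comparisons suffice to find a subgame perfect equilibrium. On every tree with $n\geq 4$ leaves, a randomised procedure that finds a Nash equilibrium for one agent with an acyclic preference has cost greater than $n^2/100$.
\end{theorem}

\begin{proof}
If two distinct leaves lie in a menu of $a$, then $a$ owns their last common ancestor. So restricting each $\prec_a$ to such pairs changes no equilibrium. The restrictions are acyclic, and one comparison per pair of leaves reveals them all. Sorting them and running backward induction yields a subgame perfect equilibrium by~\cite{LR07}.

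For the lower bound, draw independently a uniform cyclic permutation $\pi$ of the leaves and a uniform leaf $z$. Let the arcs of the preference be $x\prec\pi(x)$ for all $x\neq z$. This relation is a path ending in $z$, so it is acyclic and every Nash equilibrium induces $z$. By averaging over the random bits, as in~\cite{Yao77}, it suffices to bound the probability of success of a deterministic procedure of cost $q\leq n^2/100$. Assume that it never repeats a comparison.

Let $m=\lfloor n/2\rfloor$. In an \emph{auxiliary run}, answer according to all the $n$ arcs $x\prec\pi(x)$, and interrupt the run as soon as $m$ arcs have been revealed. These answers are consistent with an acyclic relation, so the run makes at most $q$ comparisons. An interrupted run is determined by the times and the directions of its $m$ arcs. Any $m$ given arcs belong to $\pi$ with probability at most $(n-m-1)!/(n-1)!\leq(n-m)^{-m}$. Since $m\geq 2$ and $m(n-m)\geq 2n^2/9$, the probability of an interruption is at most
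\[
\binom{q}{m}\frac{2^m}{(n-m)^m}\leq\Bigl(\frac{2eq}{m(n-m)}\Bigr)^m\leq\Bigl(\frac{9e}{100}\Bigr)^m\leq\frac1{16}.
\]

Fix a $\pi$ without interruption. The true run equals the auxiliary run unless the arc leaving $z$ is one of the at most $m-1$ revealed arcs. So the procedure succeeds for at most $m$ values of $z$. Altogether it succeeds with probability at most $\frac1{16}+\frac12<\frac23$. \qed
\end{proof}

\section{The Equilibria that Sorting Misses\label{sect:miss}}

This section turns from one equilibrium to the set of all equilibria. Preferences are partial orders, and they are now given explicitly as part of the input.

\subsection{Nash Equilibria}

Linear extensions lose no Nash equilibrium, an observation that goes back to~\cite{Bade05}. Also, the usual threat argument recognises the induced leaves.

\begin{lemma}
Every Nash equilibrium is a Nash equilibrium for some linear extensions of the preferences. Whether a given leaf is induced by a Nash equilibrium is decidable in polynomial time.
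\end{lemma}

\begin{proof}
Let $z$ be the induced leaf. For each agent $a$, put $\up_a z$ on top, then $z$, then the remaining leaves, and extend $\prec_a$ linearly within each part. This is a linear extension by transitivity, and it does not change $\up_a z$.

By lemma~\ref{lem:basic}.2, a leaf $z$ is induced by a Nash equilibrium iff, at every exit $u$ of the path from the root to $z$, some profile makes $M_{c(u)}(u)$ avoid $\up_{c(u)}z$. This is evaluated from the leaves up, by a conjunction at the nodes of $c(u)$ and a disjunction elsewhere. \qed
\end{proof}

\subsection{The Interval Order Case}

Call a profile \emph{sorted} if backward induction yields it for some linear extensions of the preferences. Sorted profiles are subgame perfect by~\cite{LR07}. The next result says that the order of the crossing game is the only obstacle to the converse. It is also the only obstacle to solving the subgames independently.

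\begin{theorem}
For a closed class $\C$ of partial orders, the following are equivalent. Items 2 to 4 are about all games over $\C$.
\begin{enumerate}
\item Every member of $\C$ is an interval order.
\item Every subgame perfect equilibrium is sorted.
\item Every leaf induced by a subgame perfect equilibrium is induced by a sorted profile.
\item Any subgame perfect equilibria at the children of the root can be completed into a subgame perfect equilibrium by a choice at the root.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume item 1, and let $s$ be subgame perfect. Fix an agent $a$. Write $x\lhd y$ if $x\neq y$ and some node $u$ owned by $a$ satisfies $s(u)=y$ and $x\in M_a(u)$. By subgame perfection, $x\lhd y$ excludes $y\prec_a x$.

The relation $\lhd$ is transitive. Indeed, let $u$ witness $x\lhd y$ and let $v$ witness $y\lhd z$. Both nodes are ancestors of $y$, and all the nodes from $u$ down to $y$ induce $y$. So $v$ is strictly above $u$. Since $y\in M_a(v)$, the path from $v$ to $u$ follows $s$ at the nodes of the other agents. Hence $M_a(u)\subseteq M_a(v)$. Also, $z$ is not below $u$, because $s(v)\neq s(u)$. So $x\lhd z$.

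Assume that the union of $\prec_a$ and $\lhd$ has a cycle, and take a shortest one. Both relations are partial orders, so their arcs alternate. A cycle of length two has been excluded above. So the cycle has three consecutive arcs $x\prec_a y\lhd x'\prec_a y'$. Here $y$ belongs to $\up_a x$ but not to $\up_a x'$, so $\up_a x'\subseteq\up_a x$ by lemma~\ref{lem:union}. Then $x\prec_a y'$, which shortens the cycle, a contradiction.

Extend this acyclic union linearly, for each agent. At every node, the owner now ranks the induced leaf above the leaves induced at the other children. So backward induction yields $s$. This proves item 2, which implies item 3.

For item 4, let $a$ own the root, and let $z_1,\dots,z_m$ be the leaves induced at its children $u_1,\dots,u_m$. By lemma~\ref{lem:union}, some $\up_a z_i$ is included in every $\up_a z_j$. Each $M_a(u_j)$ avoids $\up_a z_j$, and hence $\up_a z_i$. Choose $u_i$ and invoke lemma~\ref{lem:basic}.1.

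Now assume that item 1 fails. The crossing game is then over $\C$, and it refutes item 4. Next, consider the game
\[
b\bigl(z,\,a(x,y'),\,a(x',y)\bigr).
\]
Agent $a$ has the preference of the crossing game, with $z$ a duplicate of $x$. Agent $b$ prefers $y$ and $y'$ to the three other leaves, and nothing else. Both orders are copies of $2\cdot\two$. Choosing $z$, $x$, and $x'$ is subgame perfect. But a sorted profile cannot choose both $x$ and $x'$, since the linear extension for $a$ would satisfy $y'<x<y<x'<y'$. So it offers $y$ or $y'$ to $b$, and it does not induce $z$. This refutes items 3 and 2. \qed
\end{proof}

\subsection{General Case}

The \emph{perfect leaf problem} takes a game and a leaf, and asks whether some subgame perfect equilibrium induces that leaf. Its complexity is governed by $\kappa$. The first lemma gives the algorithm.

\begin{lemma}\label{lem:dp}
If all preferences are partial orders with $\kappa\leq k$, the perfect leaf problem is solvable in time $n^{k+O(1)}$.
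\end{lemma}

\begin{proof}
For a node $u$ other than the root and a set $U$ of leaves, let $A(u,U)$ say that some profile is subgame perfect at $u$ and makes $M_{c(u)}(u)$ avoid $U$. The exits of a path have disjoint subtrees, in which profiles can be chosen independently. So by lemma~\ref{lem:basic}.2, a leaf $z$ is induced by a subgame perfect equilibrium iff $A(u,\up_{c(u)}z)$ holds at every exit $u$ of the path from the root to $z$.

Likewise, $A(u,U)$ holds iff there is a leaf $z\notin U$ in the subtree of $u$ such that every exit $u'$ of the path from $u$ to $z$ satisfies
\[
A(u',\,U\cup\up_{c(u')}z)\ \text{ if } c(u')=c(u),\qquad A(u',\,\up_{c(u')}z)\ \text{ otherwise.}
\]
In this recursion, every set paired with a node $u$ is a union of sets $\up_{c(u)}x$. By lemma~\ref{lem:union} there are at most $(n+1)^k$ such unions. So it suffices to tabulate $O(n(n+1)^k)$ values, each in polynomial time. \qed
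\end{proof}

The second lemma encodes constraints. A \emph{system} has variables $1,\dots,m$, a finite domain $D$, and a non-empty list of constraints. Each constraint is a non-empty list of non-empty partial assignments. A \emph{solution} is an assignment that extends some member of each constraint. In the game below, $b$ announces a value for each variable and a member of each constraint, and $a$ would profit from any inconsistency.

\begin{lemma}\label{lem:red}
From a system one can build, in polynomial time, a two-agent game and a leaf that is induced by a subgame perfect equilibrium iff the system has a solution. Both preferences are partial orders with $\kappa\leq 2m+1$. If $|D|=2$, they are copies of $(2m+1)\cdot\two$.
\end{lemma}

\begin{proof}
In the game $g_0$, agent $a$ chooses a constraint, $b$ chooses a partial assignment $\alpha$ in it, and $a$ chooses a variable $i$ in the domain of $\alpha$. The resulting leaf has \emph{type} $(i,\alpha(i))$. Let $X_0$ be the set of the leaves of $g_0$. For $1\leq i\leq m$, take new leaves $e_i$ and $X_i=\{x_{i,d}\mid d\in D\}$, and let
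\[
h_i=a\bigl(b(X_i),\,g_{i-1}\bigr),\qquad g_i=b(e_i,h_i),
\]
where $b(X_i)$ lets $b$ choose a leaf of $X_i$. The whole game is $a(z,g_m)$, and the new leaf $z$ is the target. The preferences have exactly the following arcs.
\begin{itemize}
\item $z\prec_a e_i$ for all $i$, and $x_{i,d}\prec_a y$ whenever $y$ has type $(i,d')$ with $d'\neq d$.
\item $x\prec_b e_i$ for all $i$ and all $x$ in $X_{i-1}$.
\end{itemize}

Neither relation has two consecutive arcs, so both are partial orders. The order $\prec_b$ is a copy of $(m+1)\cdot\two$. A leaf of type $(i,d')$ is $\prec_a$-above all members of $X_i$ but one. So the lower elements of an induced $k\cdot\two$ in $\prec_a$ are at most two members of each $X_i$, and possibly $z$. Hence $k\leq 2m+1$. If $D=\{0,1\}$, then $\prec_a$ is a copy of $(2m+1)\cdot\two$. One chain stands for $z$ and the $e_i$, and one for each $x_{i,d}$ and the leaves of type $(i,1-d)$.

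Let a subgame perfect equilibrium $s$ induce $z$. No $e_i$ lies in the menu of $a$ at the root. Going down from $i=m$, it follows that $b$ chooses $h_i$ at every $g_i$. Next, $s(g_i)\in X_i$ by induction on $i$. This is clear for $i=0$. If $a$ chose $g_{i-1}$ at $h_i$, then $s(g_i)$ would lie in $X_{i-1}$, and $b$ would prefer $e_i$. So $s(h_i)=s(g_i)=x_{i,f(i)}$ for some $f(i)$ in $D$.

The menu of $a$ at $h_i$ includes his menu at $g_0$. The latter contains a leaf of type $(i,\alpha(i))$ for each $\alpha$ that is chosen by $b$ and defined at $i$. Since $x_{i,f(i)}$ is $a$-maximal at $h_i$, it follows that $\alpha(i)=f(i)$. So $f$ is a solution.

Conversely, let $f$ be a solution. Let $b$ choose $h_i$ at $g_i$, the leaf $x_{i,f(i)}$ in $X_i$, and in each constraint a member that $f$ extends. Let $a$ choose $z$ at the root, $b(X_i)$ at $h_i$, and anything in $g_0$. The menus of $a$ at the root and at the $h_i$ contain only $z$, leaves $x_{j,f(j)}$, and leaves of type $(j,f(j))$. The menu of $b$ at $g_i$ is $X_i\cup\{e_i\}$ for $i\geq 1$. At every other internal node, the menu of the owner lies within a single $X_i$. None of these sets contains two leaves that are related for the owner. By lemma~\ref{lem:basic}.3 the profile is subgame perfect. \qed
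\end{proof}

The two lemmas give a dichotomy. They also show, under a standard hypothesis, that the exponent in lemma~\ref{lem:dp} has the right order of growth.

\begin{theorem}\label{thm:np}
Let $\C$ be a closed class of partial orders. If $\kappa$ is bounded on $\C$, the perfect leaf problem over $\C$ is solvable in polynomial time. Otherwise it is NP-complete, already for two agents. Moreover, under the Exponential Time Hypothesis, no algorithm solves it for partial orders with $\kappa\leq k$ in time $F(k)\,n^{o(k)}$, for any computable $F$.
\end{theorem}

\begin{proof}
The first claim is lemma~\ref{lem:dp}. The problem is in NP, since a profile can be guessed and checked. If $\kappa$ is unbounded, then $\C$ contains all copies of every $k\cdot\two$. A formula in conjunctive normal form is a system with $D=\{0,1\}$, where each clause lists its literals. So lemma~\ref{lem:red} gives NP-hardness.

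Finally, an $m$-clique in a graph with $N$ vertices is a solution of a system whose domain is the set of vertices. For each pair of variables, one constraint lists the ordered pairs of adjacent vertices. The resulting game has $O(m^2N^2)$ leaves and $\kappa\leq 2m+1$. By~\cite{CHKX06}, the Exponential Time Hypothesis excludes deciding the existence of an $m$-clique in time $F(m)\,N^{o(m)}$. \qed
\end{proof}

\subsection{Example}

Multi-criteria games are one motivation of~\cite{Krieger03} and~\cite{LR07}. Let each agent value each leaf by a pair of integers, and compare pairs in the Pareto order. The points $(2i,-2i)$ and $(2i+1,-2i+1)$, for $1\leq i\leq k$, induce $k\cdot\two$. So the perfect leaf problem is NP-complete for two agents with two criteria each. Also, some subgame perfect leaves of such games are missed by all linear extensions, and hence by every positive weighting of the criteria. Yet one subgame perfect equilibrium is easy to find, by backward induction on the sum of the criteria.

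\section{Conclusion}

Nash equilibria and subgame perfect equilibria are guaranteed by the same preferences, but for partial orders they behave differently. A Nash equilibrium costs fewer than $2n$ comparisons, none is lost by passing to linear extensions, and the induced leaves are easy to recognise. For subgame perfect equilibria over a closed class of partial orders, each of these properties depends on one pattern:
\begin{itemize}
\item A linear number of comparisons suffices iff $\two+\one$ is excluded. Otherwise the optimal deterministic cost on the tree $T$ is exactly $\lambda(T)$.
\item Sorting reaches every subgame perfect equilibrium iff $2\cdot\two$ is excluded.
\item The induced leaves can be recognised in polynomial time if some $k\cdot\two$ is excluded. Otherwise the problem is NP-complete.
\end{itemize}

Two finer questions remain open: the exact cost of a Nash equilibrium between $n-1$ and $2n$, and the optimal dependence on the width for subgame perfect equilibria.

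\end{document}
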